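\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{caption,subcaption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\Ess}{\mathrm{Ess}}
\newcommand{\Eul}{\mathrm{Eul}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\gen}[1]{\langle #1\rangle}
\tikzset{ess/.style={circle,draw,fill=black,inner sep=2pt},
         ine/.style={circle,draw,fill=white,inner sep=2pt}}

\title{Robust Downward Reasoning and the Topology of CURB Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the tight CURB sets of a finite two-player game imply about robust downward reasoning, in which players best respond to mixtures of lower positive levels and the level-0 anchor is arbitrary. Together with the empty set, the tight CURB sets form a lattice. Call such a set essential if the order complex of the tight CURB sets strictly inside it is not contractible. An action appears above level 1, under some anchor, in every extension of the game that preserves the lattice if and only if it lies in the join of two essential sets. Behind this criterion is a classification. Every finite lattice with at least two elements arises from a game. The tight CURB sets generated by a player's level-1 actions include the essential ones. Those generated by Nash equilibria form a subfamily, which includes the sets whose complex has Euler characteristic different from one. There are no other restrictions. We deduce that it is undecidable whether a given lattice arises from a game in which downward reasoning excludes a rationalizable action, and that the size of the smallest such game has no computable bound in the size of the lattice.
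\end{abstract}
\noindent\textit{Keywords:} rationalizability, downward reasoning, CURB sets, order complexes, undecidability.\\
\textit{JEL classification:} C62, C72, D83.

\section{Introduction}

In this paper, we ask which rationalizable actions downward reasoning is bound to reach. A reasoning process starts from an anchor that describes play at level 0. Level 1 best responds to the anchor, and each later level best responds to some mixture of earlier positive levels. \citet{LiuZiegler2026b} show that a rationalizable action can be missing at all levels above 1, whatever the anchor, and that the smallest game in which this happens has nine actions. Their lower bound enumerates the shapes of best-reply complexes on at most four actions. We look for the general obstruction to such an exclusion, in two-player games of any finite size.

The answer is in terms of tight CURB sets \citep{BasuWeibull1991}. These are the products of action sets that coincide with their own best replies. With the empty set they form a lattice, whose largest element is the rationalizable set. The tight CURB sets strictly inside a given one define a simplicial complex, whose faces are the nested families of such sets. We call the given set \emph{essential} if this complex is not contractible.

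We prove three theorems. First, every action in the join of two essential sets appears above level 1 under some anchor. All other actions can be excluded simultaneously by adding actions to the game, without changing the original payoffs or the lattice. Thus we obtain a lower bound on the robust prediction in each game, and no larger bound can be read from its tight CURB sets.\footnote{In a particular game the robust prediction can be larger than the bound. The criterion is exact across the extensions of the game that preserve its lattice.}

Second, we classify the possible relations among tight CURB sets, level-1 play, and Nash equilibria. Every essential set is generated by one player's level-1 actions under some anchor. If its complex has Euler characteristic different from one, the set is also generated by a Nash equilibrium. A set generated by an equilibrium is generated by level-1 actions. Every configuration that respects these three rules, on every finite lattice with at least two elements, occurs on an open set of games. In this sense, the Euler characteristic is the exact invariant for equilibrium and contractibility is the exact invariant for downward reasoning.

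Third, we return to the size of examples. A lattice is compatible with the exclusion of a rationalizable action if and only if its largest element is not the join of two essential elements. For the chain with three elements, the smallest example is the game with nine actions. In general, the size of the smallest example is not bounded by any computable function of the size of the lattice, and its existence is undecidable.

Level-based models go back to \citet{StahlWilson1995}, \citet{Nagel1995}, and \citet{CamererHoChong2004}. Predictions that allow every anchor are studied by \citet{BFK2025}, \citet{LiuZiegler2026a}, and \citet{CohenLi2026}. The closest work is \citet{LiuZiegler2026b}, from which we take the solution concept and the idea that topology restricts it. Exclusion is possible only because a mixture of best replies need not be a best reply. \citet{EcheniqueFriedenberg2026} show that this nonconvexity delays iterated dominance by at most one round. When the anchor is held fixed, we find that it can remove an arbitrarily large share of the rationalizable actions.

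The proofs combine several known ideas. That essential sets are reached is an instance of the retract principle of \citet{Wazewski1947}: if all reasoning fell into smaller CURB sets, their union would be contractible. \citet{Milionis2022} apply the related Conley theory to game dynamics. The corresponding statement for equilibria is an index count in the manner of \citet{FenskePeitgen1976} and \citet{DemichelisRitzberger2003}. Elements with noncontractible lower intervals are familiar in poset topology \citep{Bouc1984}. Most of our work is in the converse, where we turn a lattice into a complex with a self-map and the self-map into a forecasting game. We remove fixed points by Hopf's theorem and let one player copy the other, as in \citet{GovindanWilson2005} and \citet{GovindanLarakiPahl2023}. Those papers control equilibria, whereas we must also control all level-1 sets and all tight CURB sets. Characterizations by adding actions and universality results are known for equilibria \citep{vonSchemdeVonStengel2008,Datta2003}. We know of no earlier result of either kind for the lattice of tight CURB sets.

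\section{Solution concepts and the criterion}\label{sec:results}

Throughout, a game $G$ has two players, nonempty finite action sets $A_1,A_2$, and payoff functions $u_1,u_2$. We follow the notation of \citet{LiuZiegler2026b}. The set of pure best replies of player $i$ to $\mu\in\Delta(A_{-i})$ is $r_i(\mu)$, and
\[
\rho_i(S_{-i})=\bigcup_{\mu\in\Delta(S_{-i})}r_i(\mu).
\]
An anchor $(\mu_1,\mu_2)\in\Delta(A_2)\times\Delta(A_1)$ gives the level-1 sets $E_i=r_i(\mu_i)$. Let $\mathcal E$ be the family of all resulting products $E=E_1\times E_2$. The actions at the first $k$ positive levels are given by
\[
\tau^1(E)=E\quad\text{and}\quad
\tau_i^{k+1}(E)=\tau_i^k(E)\cup\rho_i(\tau_{-i}^k(E)).
\]
With $\tau^\infty(E)$ the limit of this increasing sequence, the robust prediction is
\[
\RP_i(G)=\bigcup_{E\in\mathcal E}\rho_i(\tau_{-i}^\infty(E)).
\]
It consists of the actions that some anchor makes available above level 1. The other actions are \emph{excluded}.

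A \emph{CURB set} is a nonempty product $C=C_1\times C_2$ with $\rho_i(C_{-i})\subseteq C_i$ for both players. It is \emph{tight} if both inclusions are equalities. By monotonicity, $\tau^\infty(E)$ is the smallest CURB set containing $E$. For a nonempty $F\subseteq A_i$, let $\gen F$ be the smallest CURB set whose $i$th component contains $F$. We say that $F$ \emph{generates} $\gen F$.

Iterating $(\rho_1,\rho_2)$ from a CURB set $C$ gives a decreasing sequence, which ends at the largest tight CURB set inside $C$. For $C=A_1\times A_2$ this is the rationalizable set $R^\infty$ \citep{Bernheim1984,Pearce1984}. It follows that the smallest CURB set containing two tight CURB sets $S$ and $T$ is itself tight. We call it their \emph{join} $S\vee T$. The tight CURB sets and the empty set therefore form a lattice $L(G)$ under inclusion, with largest element $R^\infty$.

Let $L$ be any finite lattice with least element $\hat0$ and largest element $\hat1\ne\hat0$. We identify a poset with its order complex, whose faces are the chains of the poset. For $x\ne\hat0$, write $(\hat0,x)=\{y\in L:\hat0<y<x\}$. With $\chi$ the Euler characteristic, define
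\[
\Ess(L)=\{x\ne\hat0:(\hat0,x)\text{ is not contractible}\}
\quad\text{and}\quad
\Eul(L)=\{x\ne\hat0:\chi(\hat0,x)\ne1\}.
\]
The elements of $\Ess(L)$ are \emph{essential}.\footnote{The term does not refer to essential equilibria. By Hall's formula, $\Eul(L)$ consists of the $x\ne\hat0$ for which the M\"obius function from $\hat0$ to $x$ is nonzero; see \citet{Bjorner1995}.} Clearly $\Eul(L)\subseteq\Ess(L)$. The empty complex has Euler characteristic zero, so both sets contain all atoms of $L$. In a game, the atoms are the minimal CURB sets.

A game $G'$ is a \emph{faithful extension} of $G$ if it is obtained by adding actions, it has the original payoffs on $A_1\times A_2$, and $T'\mapsto T'\cap(A_1\times A_2)$ is an isomorphism from $L(G')$ onto $L(G)$. Every game is a faithful extension of itself. When we speak of the join of two essential sets, the two may coincide.

\begin{theorem}\label{thm:criterion}
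Let $G$ be a finite two-player game, and define
\[
J_i=\bigcup_{S,T\in\Ess(L(G))}(S\vee T)_i.
\]
\begin{enumerate}
\item[(a)] Every faithful extension $G'$ of $G$ satisfies $J_i\subseteq\RP_i(G')$ for both players.
\item[(b)] For every $\varepsilon>0$, there is a faithful extension $G'$ with $\RP_i(G')\cap A_i=J_i$ for both players and with the following property. If a tight CURB set $T'$ of $G'$ is not contained in the join of two essential sets, then $|\RP_i(G')\cap T'_i|\leq\varepsilon|T'_i|$ for both players.
\end{enumerate}
\end{theorem}

To compare reasoning with equilibrium, define
\begin{align*}
Q_i(G)&=\{T\in L(G):T=\gen{r_i(\mu)}\text{ for some }\mu\in\Delta(A_{-i})\},\\
N(G)&=\{\gen{\supp\sigma_1}:(\sigma_1,\sigma_2)\text{ is a Nash equilibrium}\}.
\end{align*}
Let $\sigma$ be an equilibrium and $C=\gen{\supp\sigma_1}$. Since $\supp\sigma_i\subseteq r_i(\sigma_{-i})$, we have $C=\gen{\supp\sigma_i}=\gen{r_i(\sigma_{-i})}$ for both players. The product $\rho_1(C_2)\times\rho_2(C_1)$ is a CURB subset of $C$ that contains both supports, so $C$ is tight. Hence
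\begin{equation}\label{eq:NQ}
N(G)\subseteq Q_i(G).
\end{equation}

\begin{theorem}\label{thm:classification}
Let $L$ be a finite lattice with at least two elements, and let $N,Q\subseteq L\setminus\{\hat0\}$. There is a finite two-player game $G$ such that $(L(G),Q_1(G),N(G))$ is isomorphic to $(L,Q,N)$ if and only if
\begin{equation}\label{eq:conditions}
\Ess(L)\subseteq Q\quad\text{and}\quad\Eul(L)\subseteq N\subseteq Q.
\end{equation}
If \eqref{eq:conditions} holds, then for suitable action sets there is a nonempty open set of such games in which every action is rationalizable and $Q_2(G)=Q_1(G)$.
\end{theorem}

Finally, let $s(L)$ be the least value of $|A_1|+|A_2|$ among games that have lattice isomorphic to $L$ and exclude a rationalizable action. Set $s(L)=\infty$ if there is no such game.

\begin{theorem}\label{thm:size}
A finite lattice $L$ with at least two elements has $s(L)<\infty$ if and only if $\hat1$ is not the join of two essential elements. No algorithm decides this property. There is no computable function $b$ such that $s(L)\leq b(|L|)$ whenever $s(L)$ is finite.
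\end{theorem}

\begin{figure}[tb]
\centering
\begin{subfigure}[b]{.25\textwidth}\centering
\begin{tikzpicture}[scale=.75]
\node[ine] (o) at (0,0) {};\node[ess] (a) at (0,1.5) {};\node[ine] (t) at (0,3) {};
\draw (o)--(a)--(t);
\end{tikzpicture}
\caption{A point.}
\end{subfigure}\hfill
\begin{subfigure}[b]{.32\textwidth}\centering
\begin{tikzpicture}[scale=.75]
\node[ine] (o) at (0,0) {};\node[ine] (t) at (0,3) {};
\node[ess] (a) at (-1.4,1) {};\node[ess] (b) at (0,1) {};\node[ess] (c) at (1.4,1) {};
\node[ess] (ab) at (-.7,2) {};\node[ess] (bc) at (.7,2) {};
\draw (o)--(a)--(ab)--(t)--(bc)--(c)--(o)--(b)--(ab) (b)--(bc);
\end{tikzpicture}
\caption{A path.}
\end{subfigure}\hfill
\begin{subfigure}[b]{.36\textwidth}\centering
\begin{tikzpicture}[scale=.75]
\node[ine] (o) at (0,0) {};\node[ess] (t) at (0,3) {};
\node[ess] (a) at (-1.8,1) {};\node[ess] (b) at (-.6,1) {};
\node[ess] (c) at (.6,1) {};\node[ess] (d) at (2.2,1) {};
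\node[ess] (ab) at (-1.8,2) {};\node[ess] (ac) at (-.6,2) {};\node[ess] (bc) at (.6,2) {};
\draw (o)--(a) (o)--(b) (o)--(c) (o)--(d)--(t);
\draw (a)--(ab)--(b)--(bc)--(c)--(ac)--(a) (ab)--(t) (ac)--(t) (bc)--(t);
\end{tikzpicture}
\caption{A circle and a point.}
\end{subfigure}
\caption{Three lattices. Essential elements are filled. Each subcaption describes the complex $(\hat0,\hat1)$.}
\label{fig:lattices}
\end{figure}

Figure~\ref{fig:lattices} illustrates the results. Panel (a) is the lattice of the $5\times4$ game of \citet{LiuZiegler2026b}, so their theorem gives $s(L)=9$.\footnote{In their notation, a tight CURB set containing $c$ or $d$ contains $e$ or $f$. It then contains both $c$ and $d$ and is the whole game. The only other tight CURB set is $\{h\}\times\{a\}$.} In panel (b), the largest element is not essential, but it is the join of two atoms. No game with this lattice excludes a rationalizable action. In panel (c), the complex $(\hat0,\hat1)$ has Euler characteristic one and is disconnected. In every game with this lattice, some level-1 set generates $R^\infty$. On an open set of such games, no equilibrium does.

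Section~\ref{sec:construction} contains the constructions, Section~\ref{sec:necessity} the restrictions, and Section~\ref{sec:size} the proof of Theorem~\ref{thm:size}.

\section{A game for every lattice}\label{sec:construction}

Fix $(L,Q,N)$ satisfying \eqref{eq:conditions}. In the game we construct, every action carries a label, and each player forecasts the label of the opponent's action. We first find a complex that specifies which labels can occur together in a set of best replies.

\subsection{A complex and a self-map}

We use three standard results. The \emph{fiber lemma} of \citet{Quillen1978} says that an order-preserving map $\psi:P\to P'$ of finite posets is a homotopy equivalence if $\{p:\psi(p)\leq y\}$ is contractible for every $y\in P'$. We apply it to a complex through its poset of nonempty faces. For the \emph{carrier lemma}, assign to each face $\sigma$ of a finite complex a contractible subspace $C(\sigma)$ of some space, increasing in $\sigma$. Any two continuous maps that send each $\sigma$ into $C(\sigma)$ are then homotopic, and such a map on a subcomplex extends to such a map on the whole complex \citep[Section 10]{Bjorner1995}. \emph{Hopf's extension theorem} says that a map of degree zero from the boundary of a compact connected oriented piecewise linear $d$-manifold to the $(d-1)$-sphere, $d\geq3$, extends over the manifold \citep[Section 8.1]{Spanier1966}. We also use the fixed point index \citep[Chapter VII]{Dold1972} and basic facts about polyhedra \citep{RourkeSanderson1972}.

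Let $Y$ be a compact polyhedron in a convex polytope $B$. Call a continuous map $B\to B$ \emph{absorbing} if it sends a neighborhood of $Y$ into $Y$.

\begin{lemma}\label{lem:index}
Let $g:Y\to Y$ be continuous and homotopic to the identity.
\begin{enumerate}
\item[(a)] If $\chi(Y)\ne1$, every absorbing extension of $g$ has a fixed point outside $Y$.
\item[(b)] If $\chi(Y)=1$, $Y$ lies in the interior of $B$, and $\dim B\geq\dim Y+3$, then some absorbing extension of $g$ has no fixed point outside $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose an extension sends an open neighborhood of $Y$ into $Y$. By commutativity of the index, its index on that neighborhood is the Lefschetz number of $g:Y\to Y$, which is $\chi(Y)$. The index on all of $B$ is one. Additivity gives (a).

For (b), choose a closed regular neighborhood $U$ of $Y$ in the interior of $B$, and let $W=B\setminus\operatorname{int}U$. This is a compact oriented manifold with boundary $\partial B\cup\partial U$. It is connected because it is a retract of $B\setminus Y$, which is connected by the assumption on dimensions.

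Extend $g$ to $U$ by first retracting $U$ onto $Y$, and let $g$ send $\partial B$ to a single interior point. The vector field $\xi(p)=p-g(p)$ does not vanish on $\partial W$. Its direction has degree one on $\partial B$. On $\partial U$, oriented as the boundary of $U$, its degree is the index $\chi(Y)=1$. Its degree on $\partial W$ is therefore zero. By Hopf's theorem, $\xi$ extends to a nowhere vanishing field on $W$. For $p\in W$, let $g(p)$ be the point of $B$ nearest to $p-\xi(p)$. This agrees with the earlier definition on $\partial W$. An interior point of $B$ is the nearest point only to itself, so $g$ has no fixed point in $W$. All fixed points in $U$ lie in $Y$.
\end{proof}

We regard a complex on a vertex set $V^0$ as a subset of $\Delta(V^0)$.

\begin{lemma}\label{lem:complex}
There are a finite simplicial complex $X$ with vertex set $V^0$, a surjection $\lambda:V^0\to Q$, and a continuous map $g:X\to X$ with the following properties. Here $X_x$ is the subcomplex induced on $\{v:\lambda(v)\leq x\}$.
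\begin{enumerate}
\item[(i)] The values of $\lambda$ on each face form a chain.
\item[(ii)] For every $x\ne\hat0$, the complex $X_x$ is contractible and $g(X_x)\subseteq X_x$.
\item[(iii)] If $\supp p\subseteq\supp g(p)$, then $\max\lambda(\supp p)\in N$.
\item[(iv)] For every $x\in N$, the map $g$ fixes a vertex $v_x$ with $\lambda(v_x)=x$.
\end{enumerate}
Each value of $\lambda$ can be required to occur at arbitrarily many vertices.
\end{lemma}

\begin{proof}
We build a compact polyhedron by treating the elements of $L\setminus\{\hat0\}$ in an order compatible with $\leq$. The \emph{height} of a point is the element at whose step the point is added. For every treated $y$, let $X_y$ be the set of points of height at most $y$. We maintain that $X_y$ is a contractible compact subpolyhedron and that $g(X_y)\subseteq X_y$.

At step $x$, let $Y=\bigcup_{\hat0<y<x}X_y$. Triangulate $Y$ so that each $X_y$ in this union is a subcomplex. Height is constant on open simplices and defines an order-preserving map from the faces of $Y$ to $(\hat0,x)$. The faces of height at most $y$ make up $X_y$. By the fiber lemma, $Y$ is homotopy equivalent to $(\hat0,x)$. Both $g$ and the identity send a face of height $y$ into $X_y$. By the carrier lemma, they are homotopic on $Y$.

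If $x\notin Q$, then $x$ is not essential and $Y$ is contractible. We add nothing, so that $X_x=Y$. If $x\in Q$, embed $Y$ piecewise linearly in the interior of a new cube $B$ of dimension at least $\max\{3,\dim Y+3\}$. Attach $B$ to the current space along $Y$, so that $X_x=B$. We extend $g$ to $B$ in one of two ways. If $x\in N$, choose $v_x\in B\setminus Y$ and use Tietze's theorem to obtain an extension $B\to B$ that fixes $v_x$. If $x\in Q\setminus N$, then $\chi(Y)=1$ by \eqref{eq:conditions}, and we use Lemma~\ref{lem:index}(b). In this case, the closure $H_x$ of $\{p\in B:g(p)\notin Y\}$ is disjoint from $Y$ and contains no fixed point.

After the last step, fix a metric on the resulting space $X$. By compactness, there is $\delta>0$ such that $g$ moves every point of every $H_x$ by more than $\delta$. Triangulate $X$ so that all $X_x$ are subcomplexes and all $v_x$ are vertices. Subdivide barycentrically, at least once, until all faces have diameter below $\delta$ and each height in $Q$ occurs at the desired number of vertices. Let $\lambda$ be the height of a vertex.

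The vertices of a face are barycenters of nested faces of the previous triangulation. Their heights form a chain, and the interior of the face has the largest of these heights. Thus $X_x$ is the stated induced subcomplex, and (i), (ii), and (iv) hold.

For (iii), suppose $\supp p\subseteq\supp g(p)$, and let $x\in Q$ be the height of $p$. The height of $g(p)$ is at least $x$ by the inclusion and at most $x$ by (ii). If $x\notin N$, then $p\in H_x$. But $p$ and $g(p)$ lie in a common face, contradicting the choice of $\delta$.
\end{proof}

\subsection{Labels}

An element outside $Q$ must give a tight CURB set of its own, although no level-1 set may generate it. We represent each element by three further vertices, no two of which share a face. For every $x\ne\hat0$, choose a vertex $b_x$ of $X_x$ and attach three new edges $\{b_x,w_x^j\}$, $j=1,2,3$. Call the new vertices \emph{tips} and put $\lambda(w_x^j)=\lambda(b_x)$. Let $X^+$ be the enlarged complex and $V$ its vertex set. For $x\ne\hat0$ and nonempty $U\subseteq V$, define
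\begin{align*}
V_x&=\{v\in V^0:\lambda(v)\leq x\}\cup\{w_y^j:\hat0<y\leq x,\ j=1,2,3\},\\
h(U)&=\bigvee\lambda(U)\ \vee\ \bigvee\{y:w_y^1,w_y^2,w_y^3\in U\},\\
\overline U&=U\cup V_{h(U)}.
\end{align*}
The maps $h$ and $U\mapsto\overline U$ are monotone, and
\begin{equation}\label{eq:h}
h(V_x)=x\quad\text{and}\quad h(\overline U)=h(U).
\end{equation}
For the second equality, suppose the three tips of $y$ lie in $\overline U$. Either they all lie in $U$ or one lies in $V_{h(U)}$. In both cases $y\leq h(U)$. If $U$ is a face of $X^+$, it contains at most one tip and $h(U)=\max\lambda(U)\in Q$.

The subcomplex of $X^+$ induced on $\overline U$ is $X_{h(U)}$ with some pendant edges, so it is contractible. The carrier lemma gives a retraction $\kappa:\Delta(V)\to X^+$ that sends each $\Delta(U)$ into this subcomplex. Let $\phi:\Delta(V)\to X$ be the map that applies $\kappa$, collapses each new edge to its endpoint $b_x$, and then applies $g$. Thus $\phi(\Delta(U))\subseteq X_{h(U)}$. Moreover,
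\begin{equation}\label{eq:phi}
\supp q\subseteq\supp\phi(q)\quad\Longrightarrow\quad h(\supp q)\in N.
\end{equation}
Indeed, the inclusion implies $q\in X$. Then $\phi(q)=g(q)$ and Lemma~\ref{lem:complex}(iii) applies.

The set of \emph{labels} is $\Omega=V\times\mathbb Z_3$. The second coordinate is the \emph{color}, which will prevent unwanted small CURB sets. For a nonempty $S\subseteq\Omega$, write $S^V$ for its projection to $V$, and put
\[
h(S)=h(S^V),\qquad\overline S=\overline{S^V}\times\mathbb Z_3,\qquad\Omega_x=V_x\times\mathbb Z_3.
\]
Call $S$ \emph{compatible} if $S^V$ is a face of $X^+$, and \emph{colorful} if it contains all three colors. Write $e_\omega\in\Delta(\Omega)$ for the point mass at $\omega$.

\begin{lemma}\label{lem:maps}
There are continuous maps $f_1,f_2:\Delta(\Omega)\to\Delta(\Omega)$ with the following properties.
\begin{enumerate}
\item[(i)] Every $f_i(p)$ has compatible support. If $p\in\Delta(S)$, then $f_1(p)\in\Delta(\Omega_{h(S)})$ and $f_2(p)\in\Delta(\overline S)$.
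\item[(ii)] If $\omega$ has color $c$, then $f_1(e_\omega)$ is supported on color $c+1$ and $f_2(e_\omega)=e_\omega$.
\item[(iii)] If $S$ is colorful and $\omega\in\Omega_{h(S)}$, then $f_1(p)=e_\omega$ for some $p\in\Delta(S)$.
\item[(iv)] If $\supp p_i\subseteq\supp f_i(p_{-i})$ for $i=1,2$, then $h(\supp p_1)\in N$.
\item[(v)] Let $x\in N$. On $\Delta(\{v_x\}\times\mathbb Z_3)$, near its center, $f_1$ advances every color by one and $f_2$ is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p^V$ and $p^{\mathrm{col}}$ for the marginals of $p$, and $\theta$ for the shift $c\mapsto c+1$ acting on $\Delta(\mathbb Z_3)$. Define the product distributions
\[
f_0(p)=\phi(p^V)\otimes\theta(p^{\mathrm{col}})
\quad\text{and}\quad
f_2(p)=\kappa(p^V)\otimes p^{\mathrm{col}}.
\]
We obtain $f_1$ by changing $f_0$ on small balls.

For each colorful $S$, choose a nonuniform distribution $p_S$ with support $S$. Choose $\eta>0$ so small that the closed Euclidean balls of radius $2\eta$ about the points $p_S$ in $\Delta(\Omega)$ are disjoint and contain no uniform distribution on any subset of $\Omega$. Also require that the support of every point in the ball about $p_S$ contain $S$.

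Choose a path $\gamma_S:[0,1]\to\Delta(\Omega_{h(S)})$ as follows. It starts at $f_0(p_S)$ and runs straight to a point mass in the support of $f_0(p_S)$. It then visits every $e_\omega$ with $\omega\in\Omega_{h(S)}$, moving along edges that join compatible pairs of labels. This is possible because the subcomplex of $X^+$ induced on $V_{h(S)}$ is connected. Outside the balls, let $f_1=f_0$. In the ball about $p_S$, put $t=\|p-p_S\|/\eta$ and
\[
f_1(p)=\begin{cases}
f_0\bigl(p_S+(t-1)(p-p_S)\bigr)&\text{if }1\leq t\leq2,\\
\gamma_S(1-t)&\text{if }0\leq t\leq1.
\end{cases}
\]
This map is continuous. The point $p_S+(t-1)(p-p_S)$ has support inside $\supp p$, and $S\subseteq\supp p$. Hence (i) holds. Properties (ii) and (v) concern points outside the balls. A segment from $p_S$ to a vertex of $\Delta(S)$ passes through every value $t\in[0,1]$, which gives (iii).

For (iv), write $S_i=\supp p_i$. The set $S_1$ is compatible, so $\kappa(p_1^V)=p_1^V$. Consequently, $S_2^V\subseteq S_1^V$ and every color in $S_2$ occurs in $S_1$. We claim that some $p'$ satisfies
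\[
\supp p'\subseteq S_2\quad\text{and}\quad S_1\subseteq\supp f_0(p').
\]
This is immediate unless $f_1(p_2)$ is given by one of the paths $\gamma_S$. In that case $S_2\supseteq S$ is colorful, so $|S_1|\geq3$. Thus $f_1(p_2)$ does not lie on an edge of $\Delta(\Omega)$. It lies on the first segment of $\gamma_S$, and $p'=p_S$ has the required properties. With $q=(p')^V$, we now have
\[
\supp q\subseteq S_2^V\subseteq S_1^V\subseteq\supp\phi(q)\subseteq V_{h(\supp q)}.
\]
Hence $h(S_1)=h(\supp q)$, and this element belongs to $N$ by \eqref{eq:phi}.
\end{proof}

\subsection{The games in Theorem~\ref{thm:classification}}\label{sec:game}

Choose an integer $M\geq4$ with $M\equiv1\pmod3$. Both players have the action set
\[
\Gamma=\{a\in\Delta(\Omega):Ma\in\mathbb Z^\Omega\}.
\]
We call its members \emph{forecasts} and write $\Gamma(S)=\Gamma\cap\Delta(S)$. The label $\ell_i(a)$ of player $i$'s forecast $a$ is a fixed choice of a label with maximal probability under $f_i(a)$. This probability is at least $1/|\Omega|$. By uniform continuity, for all sufficiently large $M$,
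\begin{equation}\label{eq:label}
a\in\Gamma,\ p\in\Delta(\Omega),\ \|a-p\|_\infty<3/M
\quad\Longrightarrow\quad\ell_i(a)\in\supp f_i(p).
\end{equation}
We take $M$ that large. Payoffs are given by the quadratic scoring rule:
\[
u_i(a_i,a_{-i})=\pi(a_i,\ell_{-i}(a_{-i})),
\quad\text{where}\quad\pi(a,\omega)=-\|a-e_\omega\|^2.
\]

A conjecture $\mu$ induces a distribution $p$ of the opponent's label. Up to a term independent of $a$, the expected payoff of $a$ is $-\|a-p\|^2$. The best replies are thus the forecasts nearest to $p$, and
\begin{equation}\label{eq:near}
a\in r_i(\mu)\quad\Longrightarrow\quad\|a-p\|_\infty<1/M.
\end{equation}
To see this, put $d=a-p$. The coordinates of $d$ sum to zero. If $\|d\|_\infty\geq1/M$, there are labels with $d_\omega>0>d_{\omega'}$ and $d_\omega-d_{\omega'}>1/M$. Moving probability $1/M$ from $\omega$ to $\omega'$ is feasible and reduces the distance to $p$. By \eqref{eq:label} and \eqref{eq:near},
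\begin{equation}\label{eq:compatible}
\ell_i(r_i(\mu))\subseteq\supp f_i(p).
\end{equation}
In particular, the labels of every level-1 set are compatible.

\begin{lemma}\label{lem:replies}
Let $C_{-i}\subseteq\Gamma$ be nonempty with label set $S$. Then $\rho_i(C_{-i})=\Gamma(S)$. The label set $S'$ of $\rho_i(C_{-i})$ has the following properties.
\begin{enumerate}
\item[(a)] If $i=1$, then $S'\subseteq\Omega_{h(S)}$, with equality if $S$ is colorful. If $S$ contains color $c$, then $S'$ contains color $c+1$.
\item[(b)] If $i=2$, then $S\subseteq S'\subseteq\overline S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conjectures on $C_{-i}$ induce exactly the distributions $p\in\Delta(S)$. By \eqref{eq:near}, a best reply vanishes wherever $p$ does, and it equals $p$ if $p\in\Gamma$. This proves the first assertion. Parts (a) and (b) follow from \eqref{eq:compatible} and Lemma~\ref{lem:maps}(i)--(iii).
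\end{proof}

Lemma~\ref{lem:replies} and \eqref{eq:h} imply that, for every nonempty $S\subseteq\Omega$,
\begin{equation}\label{eq:trap}
\ell_1^{-1}(\overline S)\times\ell_2^{-1}(\overline S)\text{ is a CURB set.}
\end{equation}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:classification}]
We first identify the lattice. For $x\ne\hat0$, put $T^x=\Gamma(\Omega_x)\times\Gamma(\Omega_x)$. The set $\Gamma(\Omega_x)$ has label set $\Omega_x$ for player 2 by Lemma~\ref{lem:maps}(i)--(ii), and then for player 1 by Lemma~\ref{lem:replies}(a). Hence $T^x$ is tight.

Let $C$ be any CURB set, with label sets $S_1,S_2$. Lemma~\ref{lem:replies}(b) gives $S_1\subseteq S_2$. By part (a), the colors in $S_2$ are then closed under adding one, so $S_2$ is colorful. With $x=h(S_2)$, we obtain
\begin{equation}\label{eq:contains}
\Omega_x\subseteq S_1\subseteq S_2\quad\text{and}\quad T^x\subseteq C.
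\end{equation}
If $C$ is tight, then (a) gives $S_1=\Omega_x$ and (b) gives $S_2=\Omega_x$. Thus $C=T^x$. By \eqref{eq:h}, $T^x\subseteq T^y$ if and only if $x\leq y$. The lattice of the game is therefore $L$. Since $\Omega_{\hat1}=\Omega$, every action is rationalizable.

Next, let $F$ be a nonempty set of forecasts of player $i$ with label set $S$. Then
\begin{equation}\label{eq:generate}
\gen F=T^y\quad\Longrightarrow\quad y=h(S).
\end{equation}
Indeed, \eqref{eq:trap} gives $S\subseteq\Omega_y\subseteq\overline S$, and we apply \eqref{eq:h}. If $F$ is a level-1 set, then $S$ is compatible, so $y\in Q$. Conversely, let $x\in Q$. Choose $v\in V^0$ with $\lambda(v)=x$ and $a\in\Gamma(\Omega_x)$ with $\ell_i(a)=(v,0)$. The singleton $\{a\}$ is a level-1 set. The CURB set it generates lies in $T^x$, and it contains $T^x$ by \eqref{eq:contains}. Hence $Q_i(G)=\{T^x:x\in Q\}$ for both players.

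Now consider a Nash equilibrium with label distributions $p_1,p_2$. By \eqref{eq:compatible}, they satisfy the hypothesis of Lemma~\ref{lem:maps}(iv). By \eqref{eq:generate}, the equilibrium generates $T^x$ for some $x\in N$. Conversely, fix $x\in N$ and write $M=3k+1$. Exactly three forecasts are nearest to the uniform distribution on $\{v_x\}\times\mathbb Z_3$. Each puts probability $(k+1)/M$ on one of these labels and $k/M$ on the other two. For large $M$, Lemma~\ref{lem:maps}(v) shows that, for either player, the three forecasts carry the three labels in $\{v_x\}\times\mathbb Z_3$. Uniform mixing over them is therefore an equilibrium. By \eqref{eq:generate}, it generates $T^x$.

It remains to perturb payoffs, keeping the labels fixed. The argument uses payoffs only through \eqref{eq:near} and the equilibria just constructed. The pairs $(a,\mu)$ with $\|a-p\|_\infty\geq1/M$ form a compact set on which $a$ is strictly suboptimal. Hence \eqref{eq:near} survives small perturbations. On the support of each constructed equilibrium, each player's payoff matrix is a positive affine transformation of a permutation matrix. The indifference equations are thus nonsingular, and all unused actions are strictly worse. An equilibrium with the same support exists in every nearby game.
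\end{proof}

\subsection{The extension in Theorem~\ref{thm:criterion}}

We now insert the actions of a given game among the forecasts. An original action will be a best reply only if the conjecture gives positive probability to three suitable tips. Two level-1 sets can supply at most two.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(b)]
Apply the construction to $L=L(G)$ and $Q=N=\Ess(L)$. An element $x\ne\hat0$ of $L$ is now a product $x_1\times x_2$ of sets of original actions. For each $z\in A_i$, choose an atom $\alpha(z)$ contained in $\gen{\{z\}}$. Then $\alpha(z)\leq x$ whenever $z\in x_i$. Choose distinct labels $\omega_z=(v,0)$ with $v\in V^0$ and $\lambda(v)=\alpha(z)$, and put
\[
D_z=\{(w_y^j,0):y\ne\hat0,\ z\in y_i,\ j=1,2,3\}.
\]
If $z\in x_i$, then $\Omega_x$ contains $\omega_z$ and at least three members of $D_z$. If $z\notin x_i$, then $\Omega_x$ is disjoint from $D_z$.

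In $G'$, player $i$ has the disjoint union of $\Gamma$ and $A_i$ as action set. Extend $\ell_i$ and $\pi$ by
\[
\ell_i(z)=\omega_z\quad\text{and}\quad
\pi(z,\omega)=\pi(e_{\omega_z},\omega)+\frac{\mathbf 1_{D_z}(\omega)}{M}-\frac{7}{10M^2}.
\]
On $A_1\times A_2$, keep the original payoffs. At every other profile, player $i$ receives $\pi(a_i,\ell_{-i}(a_{-i}))+K$. Choose the constant $K$ so large that this expression exceeds the original payoff on $A_1\times A_2$. A forecast that is a best reply in $G'$ is still nearest to the label distribution, so it satisfies \eqref{eq:near}.

\emph{Best replies.} Suppose an original action $z$ is a best reply to a conjecture with label distribution $p$. Put
\[
n=M(1-p(\omega_z)),\qquad t=Mp(D_z)\leq n,\qquad m=M\max_{\omega\ne\omega_z}p(\omega).
\]
Relative to the forecast $e_{\omega_z}$, action $z$ gains at most $(t-0.7)/M^2$. The forecast obtained from $e_{\omega_z}$ by moving probability $1/M$ to the most likely other label gains $2(m+n-1)/M^2$. Hence $t\geq0.7$ and $t-0.7\geq2(m+n-1)$. Since $t\leq n$, this gives $2m+n\leq1.3$, and therefore
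\begin{equation}\label{eq:old}
0.7\leq t\leq n\leq1.3\quad\text{and}\quad m\leq0.3.
\end{equation}
Thus $p$ gives positive probability to $\omega_z$ and to at least three members of $D_z$, and $p\notin\Gamma$. Also $p(\omega_z)>1/2$, so no other original action is a best reply.

Conversely, suppose a conjecture is supported on forecasts, and its label distribution puts $1/(4M)$ on each of three members of $D_z$ and the rest on $\omega_z$. The only forecasts that satisfy the inequality in \eqref{eq:near} are $e_{\omega_z}$ and the three obtained from it by moving $1/M$ to one of those labels. They tie, since $m+n=1$. Action $z$ does strictly better, since $t=0.75$. By \eqref{eq:old}, no other original action is optimal, so $z$ is the best reply.

Let $O_i(S)=\{z\in A_i:\omega_z\in S,\ |S\cap D_z|\geq3\}$. We have shown that, in $G'$, a nonempty set $C_{-i}$ with label set $S$ satisfies
\begin{equation}\label{eq:sandwich}
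\Gamma(S)\subseteq\rho_i(C_{-i})\subseteq\Gamma(S)\cup O_i(S).
\end{equation}
The second inclusion is an equality if every label in $S$ is carried by a forecast in $C_{-i}$.

\emph{The lattice.} The labels of $O_i(S)$ belong to $S$ and involve no tips, so they lie in $\Omega_{h(S)}$. Hence parts (a) and (b) of Lemma~\ref{lem:replies} hold in $G'$, and so does \eqref{eq:trap}. As before, both label sets of a tight CURB set equal some $\Omega_x$. Both components then contain $\Gamma(\Omega_x)$, which carries all these labels. Since $O_i(\Omega_x)=x_i$, the tight CURB sets of $G'$ are exactly
\[
(\Gamma(\Omega_x)\cup x_1)\times(\Gamma(\Omega_x)\cup x_2),\qquad x\ne\hat0.
\]
Thus $G'$ is a faithful extension.

\emph{The robust prediction.} We claim that the label set $S_i$ of any level-1 set in $G'$ involves at most one tip and satisfies $h(S_i)\in Q$. If the level-1 set consists of forecasts, then $S_i$ is compatible and the claim holds. If it contains an original action $z$, then by \eqref{eq:near} and \eqref{eq:old} its other members are forecasts at distance less than $3/M$ from $e_{\omega_z}$ in the maximum norm. By \eqref{eq:label}, their labels lie in $\supp f_i(e_{\omega_z})$. Since $f_1(e_{\omega_z})=f_0(e_{\omega_z})$ and $f_2(e_{\omega_z})=e_{\omega_z}$, the set $S_i^V$ consists of vertices of $X_{\alpha(z)}$. It contains no tip, and $h(S_i)=\alpha(z)\in Q$.

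Fix an anchor and let $S=S_1\cup S_2$. This set involves at most two tips. Hence $h(S)=h(S_1)\vee h(S_2)$ is the join of two essential elements. By \eqref{eq:trap} and \eqref{eq:sandwich}, all actions of player $i$ above level 1 lie in $\Gamma(\overline S)\cup O_i(\overline S)$.

Let $z\in O_i(\overline S)$. At most two members of $D_z$ lie in $S^V\times\mathbb Z_3$, so one lies in $\Omega_{h(S)}$. Therefore $z\in h(S)_i\subseteq J_i$. This proves $\RP_i(G')\cap A_i\subseteq J_i$. The reverse inclusion is part (a), whose proof in Section~\ref{sec:necessity} does not use this construction.

Finally, suppose $x$ is not below the join of any two essential elements. By \eqref{eq:h}, $\Omega_x\not\subseteq\overline S$ for every anchor. All forecasts with support exactly $\Omega_x$ are therefore excluded. With $d=|\Omega_x|$, their share of $\Gamma(\Omega_x)\cup x_i$ is
\[
\binom{M-1}{d-1}\Big/\left(\binom{M+d-1}{d-1}+|x_i|\right).
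\]
The set $\Omega$ does not depend on $M$, so this share tends to one as $M$ grows. As $L$ is finite, one choice of $M$ works for all such $x$.
\end{proof}

\section{Why essential sets cannot be missed}\label{sec:necessity}

We prove more than the theorems require. An essential set is generated at every level of a suitable classic level-$k$ sequence, in which each level responds only to the preceding one.

\begin{proposition}\label{prop:necessity}
Let $T$ be a tight CURB set of $G$, and fix a player $i$.
\begin{enumerate}
\item[(a)] If $T$ is essential, there are mixed actions $\sigma^0,\sigma^1,\ldots$, lying alternately in $\Delta(T_{-i})$ and $\Delta(T_i)$, such that for every $k\geq0$ the set of best replies to $\sigma^k$ contains $\supp\sigma^{k+1}$ and generates $T$. In particular, $T\in Q_i(G)$.
\item[(b)] If $T\in\Eul(L(G))$, then $T\in N(G)$.
\end{enumerate}
\end{proposition}

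\begin{proof}
Let $\mathcal P$ be the poset of all CURB sets strictly contained in $T$, tight or not. For each player $j$, put
\[
Z_j=\bigcup_{C\in\mathcal P}\Delta(C_j).
\]
A mixed action in $\Delta(T_j)$ lies outside $Z_j$ if and only if its support generates $T$.

Apply the fiber lemma to the map $F\mapsto\gen F$ from the faces of $Z_j$ to $\mathcal P$. The faces sent below $C$ make up the simplex $\Delta(C_j)$. Apply it also to the inclusion of the interval $(\varnothing,T)$ of $L(G)$ in $\mathcal P$. The tight CURB sets inside $C$ have a largest element and so form a contractible poset. Consequently, $Z_j$ is homotopy equivalent to $(\varnothing,T)$.

For $\varepsilon>0$, let $\beta_j^\varepsilon(\mu)$ be the mixed action whose probabilities are proportional to
\[
\max\Bigl\{0,\ \varepsilon+u_j(a,\mu)-\max_{a'\in A_j}u_j(a',\mu)\Bigr\},\qquad a\in A_j.
\]
It is continuous in $\mu$ and supported on $\varepsilon$-best replies. If $C$ is CURB, each action outside $C_j$ is suboptimal on the compact set $\Delta(C_{-j})$ by some positive margin. Take $\varepsilon$ below all these margins. Then $\beta_j^\varepsilon$ sends a neighborhood of $\Delta(C_{-j})$ into $\Delta(C_j)$ for every CURB set $C$.

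Write $B=\Delta(T_{-i})$, $Z=Z_{-i}$, and $g_\varepsilon=\beta_{-i}^\varepsilon\circ\beta_i^\varepsilon$. This map sends $B$ into $B$ and a neighborhood of $Z$ into $Z$. It preserves each of the simplices $\Delta(C_{-i})$ that make up $Z$. The straight-line homotopy therefore shows that $g_\varepsilon:Z\to Z$ is homotopic to the identity.

For (a), suppose some iterate of $g_\varepsilon$ sent $B$ into $Z$. The identity of $Z$ would then be homotopic to a map that factors through the simplex $B$. Thus $Z$ would be contractible, although $T$ is essential. For each large $n$, we can therefore choose $\sigma_n^0\in B$ whose $n$th iterate under $g_{1/n}$ lies outside $Z$. Applying $\beta_i^{1/n}$ and $\beta_{-i}^{1/n}$ in turn gives $\sigma_n^0,\ldots,\sigma_n^{2n}$. Since $\beta_j^{1/n}(Z_{-j})\subseteq Z_j$, the support of every term generates $T$.

Pass to a diagonal subsequence along which, for each $k$, the mixed actions $\sigma_n^k$ converge to some $\sigma^k$ and eventually have a constant support $F^k$. Every action in $F^{k+1}$ is eventually a $1/n$-best reply to $\sigma_n^k$ and hence is a best reply to $\sigma^k$. The set of best replies to $\sigma^k$ lies in $T$ and contains $F^{k+1}$. It therefore generates $T$ and contains $\supp\sigma^{k+1}$.

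For (b), we have $\chi(Z)\ne1$. By Lemma~\ref{lem:index}(a), $g_\varepsilon$ has a fixed point $\mu_\varepsilon\in B\setminus Z$. Let $\varepsilon\to0$ along a sequence for which $\mu_\varepsilon$ has a constant support $F$, $\mu_\varepsilon\to\sigma_{-i}$, and $\beta_i^\varepsilon(\mu_\varepsilon)\to\sigma_i$. The limit is a Nash equilibrium, and $F\subseteq r_{-i}(\sigma_i)\subseteq T_{-i}$. Since $F$ generates $T$, we obtain $\gen{\supp\sigma_1}=\gen{r_{-i}(\sigma_i)}=T$.
\end{proof}

Together with \eqref{eq:NQ}, Proposition~\ref{prop:necessity} gives the necessity of \eqref{eq:conditions}. This completes the proof of Theorem~\ref{thm:classification}.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(a)]
Let $S$ and $T$ be essential in $L(G)$. The corresponding elements $S'$ and $T'$ of $L(G')$ are also essential. By Proposition~\ref{prop:necessity}, some anchor of $G'$ has $\gen{E_1}=S'$ and $\gen{E_2}=T'$. The smallest CURB set containing $E$ is then $S'\vee T'$. Since this set is tight,
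\[
(S\vee T)_i\subseteq(S'\vee T')_i=\rho_i(\tau_{-i}^\infty(E))\subseteq\RP_i(G').\qedhere
\]
\end{proof}

Joins of two sets appear because the two components of an anchor can be chosen separately. In symmetric games, it is common to use the same level-0 play for both players. The criterion then becomes contractibility itself.

\begin{proposition}\label{prop:symmetric}
Consider symmetric two-player games and allow only anchors with $\mu_1=\mu_2$. A finite lattice with at least two elements arises from such a game with an excluded rationalizable action if and only if $(\hat0,\hat1)$ is contractible.
\end{proposition}

\begin{proof}
If $R^\infty$ is essential, Proposition~\ref{prop:necessity} gives $\mu$ with $\gen{r_1(\mu)}=R^\infty$. By symmetry, $r_2(\mu)\subseteq R_2^\infty$. The anchor $(\mu,\mu)$ has $\tau^\infty(E)=R^\infty$, so no rationalizable action is excluded.

Conversely, suppose $\hat1$ is not essential. Use the game of Section~\ref{sec:game} with $Q=N=\Ess(L)$, but give both players the labeling $\ell_1$. The game is symmetric, and Lemma~\ref{lem:replies}(a) applies to both players. Each $T^x$ is still tight. The colors of either component of a CURB set are closed under adding two, so both label sets are colorful. A tight CURB set thus has $S_1=\Omega_{h(S_2)}$ and $S_2=\Omega_{h(S_1)}=S_1$. Hence the lattice is $L$ and every action is rationalizable. Under a common anchor, the two level-1 sets have the same compatible label set $S$. Since $h(S)\in Q$, we have $h(S)\ne\hat1$ and $\overline S\ne\Omega$. All actions above level 1 lie in $\Gamma(\overline S)$, so every forecast with full support is excluded.
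\end{proof}

\section{Why no computable bound can work}\label{sec:size}

We use Novikov's theorem that no algorithm decides whether a finite simplicial complex is contractible; see \citet[Introduction and Appendix]{Tancer2016}. We also use the fact that two order-preserving maps between posets are homotopic if one lies pointwise below the other \citep[Section 10]{Bjorner1995}.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If $\hat1$ is the join of two essential elements, Theorem~\ref{thm:criterion}(a) gives $s(L)=\infty$. Otherwise, Theorem~\ref{thm:classification} provides a game with lattice $L$. By Theorem~\ref{thm:criterion}(b) with $\varepsilon<1$, one of its faithful extensions excludes a rationalizable action. This proves the first assertion.

Let $\Sigma$ be a nonempty finite simplicial complex. Let $P$ be the lattice consisting of its faces, including the empty face, and a new largest element $\top$. Give $P\times\{0,1,2\}$ the product order. Add an atom $q$ that lies below exactly the elements $(z,2)$. The resulting poset $L_\Sigma$ is a lattice: the old joins are unchanged, and $q\vee(z,c)=(z,2)$ for $(z,c)\ne(\varnothing,0)$. We claim that
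\begin{equation}\label{eq:reduction}
s(L_\Sigma)<\infty\quad\Longleftrightarrow\quad\Sigma\text{ is contractible.}
\end{equation}

The open interval below $(\top,0)$ is the poset of nonempty faces of $\Sigma$. If $\Sigma$ is not contractible, then $(\top,0)$ and $q$ are essential. Their join is the largest element $(\top,2)$, so $s(L_\Sigma)=\infty$.

Suppose that $\Sigma$ is contractible. Then $(\top,0)$ is not essential. The open interval below $(\top,1)$ is the union of its two downward closed subsets
\[
\{(z,0):z\ne\varnothing\}
\quad\text{and}\quad
\{(z,c)\ne(\varnothing,0):z\ne\top,\ c\leq1\}.
\]
The first has a largest element. The second is contractible by the comparisons $(z,c)\leq(z,1)\geq(\varnothing,1)$. Their intersection is the poset of nonempty faces of $\Sigma$. The union is therefore contractible, and $(\top,1)$ is not essential.

Nor is $(z,2)$ essential when $z\ne\varnothing$. On the open interval below it, let $\psi$ send $q$ to $(\varnothing,2)$ and fix all other elements. Let $\psi'$ apply $\psi$ and then replace a second coordinate of 2 by 1. Both maps preserve order, and $\mathrm{id}\leq\psi\geq\psi'\leq(z,1)$. The identity is thus homotopic to a constant.

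Every essential element therefore lies in
\[
\{q,(\varnothing,2)\}\cup\{(z,c):z\ne\top,\ c\leq1\}.
\]
The join of two elements of the second set is at most $(\top,1)$. A join of two elements of this union that involves the first set is at most $(z,2)$ for some $z\ne\top$. Hence $(\top,2)$ is not the join of two essential elements. This proves \eqref{eq:reduction}. Since $L_\Sigma$ is computable from $\Sigma$, Novikov's theorem gives the second assertion.

Finally, fix two action sets. For given $F\subseteq A_i$ and $S\subseteq A_{-i}$, the statement that $F=r_i(\mu)$ for some $\mu\in\Delta(S)$ is a first-order formula over the reals in the payoffs. The truth values of these finitely many formulas determine $L(G)$, $R^\infty$, and $\RP_i(G)$. By \citet{Tarski1951}, we can decide whether some game on these action sets has lattice isomorphic to $L$ and excludes a rationalizable action. A computable bound $b$ would let us decide whether $s(L)<\infty$ by checking all sizes up to $b(|L|)$. This contradicts the second assertion.
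\end{proof}

It is the requirement of exclusion that makes these games large. Every lattice with $n\geq2$ elements arises from a game with fewer than $n^2$ actions in total. Let player 2 choose $z\in L\setminus\{\hat0\}$. Let player 1 forecast $z$ under the quadratic scoring rule, using forecasts of the form $\tfrac12(e_x+e_y)$ with $x,y\ne\hat0$. Player 2 receives one if $z\leq x\vee y$ and zero otherwise. By the argument for \eqref{eq:near} with $M=2$,
\[
\rho_2(\rho_1(S))=\{z\ne\hat0:z\leq x\vee y\text{ for some }x,y\in S\}.
\]
The nonempty fixed points of this map are exactly the sets $\{z:\hat0<z\leq x\}$, so the game has lattice $L$.

\begin{thebibliography}{99}

\bibitem[Basu and Weibull(1991)]{BasuWeibull1991}
Basu, K. and J. W. Weibull (1991): ``Strategy Subsets Closed under Rational Behavior,'' \emph{Economics Letters}, 36, 141--146.

\bibitem[Bernheim(1984)]{Bernheim1984}
Bernheim, B. D. (1984): ``Rationalizable Strategic Behavior,'' \emph{Econometrica}, 52, 1007--1028.

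\bibitem[Bj{\"o}rner(1995)]{Bjorner1995}
Bj{\"o}rner, A. (1995): ``Topological Methods,'' in \emph{Handbook of Combinatorics}, vol. 2, Amsterdam: Elsevier, 1819--1872.

\bibitem[Bouc(1984)]{Bouc1984}
Bouc, S. (1984): ``Homologie de certains ensembles ordonn\'es,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 299, 49--52.

\bibitem[Brandenburger et~al.(2025)]{BFK2025}
Brandenburger, A., A. Friedenberg, and T. Kneeland (2025): ``From Anchors to Hierarchies: Identifying Levels of Reasoning in Games,'' mimeo.

\bibitem[Camerer et~al.(2004)]{CamererHoChong2004}
Camerer, C. F., T.-H. Ho, and J.-K. Chong (2004): ``A Cognitive Hierarchy Model of Games,'' \emph{Quarterly Journal of Economics}, 119, 861--898.

\bibitem[Cohen and Li(2026)]{CohenLi2026}
Cohen, S. and S. Li (2026): ``Cursed Rationalizability,'' arXiv:2609.28392.

\bibitem[Datta(2003)]{Datta2003}
Datta, R. S. (2003): ``Universality of Nash Equilibria,'' \emph{Mathematics of Operations Research}, 28, 424--432.

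\bibitem[Demichelis and Ritzberger(2003)]{DemichelisRitzberger2003}
Demichelis, S. and K. Ritzberger (2003): ``From Evolutionary to Strategic Stability,'' \emph{Journal of Economic Theory}, 113, 51--75.

\bibitem[Dold(1972)]{Dold1972}
Dold, A. (1972): \emph{Lectures on Algebraic Topology}, Berlin: Springer.

\bibitem[Echenique and Friedenberg(2026)]{EcheniqueFriedenberg2026}
Echenique, F. and A. Friedenberg (2026): ``Iterated Elimination of Dominated Mixed Strategies,'' arXiv:2611.05705.

\bibitem[Fenske and Peitgen(1976)]{FenskePeitgen1976}
Fenske, C. C. and H.-O. Peitgen (1976): ``On Fixed Points of Zero Index in Asymptotic Fixed Point Theory,'' \emph{Pacific Journal of Mathematics}, 66(2).

\bibitem[Govindan et~al.(2023)]{GovindanLarakiPahl2023}
Govindan, S., R. Laraki, and L. Pahl (2023): ``O'Neill's Theorem for Games,'' arXiv:2312.03392.

\bibitem[Govindan and Wilson(2005)]{GovindanWilson2005}
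Govindan, S. and R. Wilson (2005): ``Essential Equilibria,'' \emph{Proceedings of the National Academy of Sciences}, 102, 15706--15711.

\bibitem[Liu and Ziegler(2026a)]{LiuZiegler2026a}
Liu, S. and G. Ziegler (2026a): ``Reasoning About Bounded Reasoning,'' arXiv:2506.19737.

\bibitem[Liu and Ziegler(2026b)]{LiuZiegler2026b}
Liu, S. and G. Ziegler (2026b): ``Robust Downward Reasoning and Rationalizability,'' arXiv:2611.41416.

\bibitem[Milionis et~al.(2022)]{Milionis2022}
Milionis, J., C. Papadimitriou, G. Piliouras, and K. Spendlove (2022): ``Nash, Conley, and Computation: Impossibility and Incompleteness in Game Dynamics,'' arXiv:2203.14129.

\bibitem[Nagel(1995)]{Nagel1995}
Nagel, R. (1995): ``Unraveling in Guessing Games: An Experimental Study,'' \emph{American Economic Review}, 85, 1313--1326.

\bibitem[Pearce(1984)]{Pearce1984}
Pearce, D. G. (1984): ``Rationalizable Strategic Behavior and the Problem of Perfection,'' \emph{Econometrica}, 52, 1029--1050.

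\bibitem[Quillen(1978)]{Quillen1978}
Quillen, D. (1978): ``Homotopy Properties of the Poset of Nontrivial $p$-Subgroups of a Group,'' \emph{Advances in Mathematics}, 28, 101--128.

\bibitem[Rourke and Sanderson(1972)]{RourkeSanderson1972}
Rourke, C. P. and B. J. Sanderson (1972): \emph{Introduction to Piecewise-Linear Topology}, Berlin: Springer.

\bibitem[Spanier(1966)]{Spanier1966}
Spanier, E. H. (1966): \emph{Algebraic Topology}, New York: McGraw-Hill.

\bibitem[Stahl and Wilson(1995)]{StahlWilson1995}
Stahl, D. O. and P. W. Wilson (1995): ``On Players' Models of Other Players: Theory and Experimental Evidence,'' \emph{Games and Economic Behavior}, 10, 218--254.

\bibitem[Tancer(2016)]{Tancer2016}
Tancer, M. (2016): ``Recognition of Collapsible Complexes Is NP-Complete,'' \emph{Discrete \& Computational Geometry}, 55, 21--38.

\bibitem[Tarski(1951)]{Tarski1951}
Tarski, A. (1951): \emph{A Decision Method for Elementary Algebra and Geometry}, Berkeley: University of California Press.

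\bibitem[von Schemde and von Stengel(2008)]{vonSchemdeVonStengel2008}
von Schemde, A. and B. von Stengel (2008): ``Strategic Characterization of the Index of an Equilibrium,'' in \emph{Algorithmic Game Theory}, Lecture Notes in Computer Science 4997, Berlin: Springer, 242--254.

\bibitem[Wa{\.z}ewski(1947)]{Wazewski1947}
Wa{\.z}ewski, T. (1947): ``Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires,'' \emph{Annales de la Soci\'et\'e Polonaise de Math\'ematique}, 20, 279--313.

\end{thebibliography}
\end{document}
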